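# The Worst-Case Number of Pivots in a Nonlinear Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Washburn's Extended Simplex Method is finite because it never repeats a basis. We determine how much better it can be made by choosing the entering variable well. The setting is one resource, n tasks, exact pivots, and a smooth, strictly convex objective that need not be separable. Every deterministic rule that learns about the objective through evaluations can be forced to make $2^{n-2}$ pivots, although there are only $2^n-1$ bases. This holds for any preassigned limit on the number of evaluations. For randomized rules that see the objective only locally, at the basic solutions visited, the best worst-case expectation is $2^{\Theta(\sqrt n)}$ pivots.

## 1. Introduction

Our subject is the program P1 of Washburn (1989, 1995):

$$\text{minimize } f(y_1,\ldots,y_n)$$

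$$\text{subject to}\quad \sum_{i=1}^m E(i,j)x_{ij}=y_j,\qquad \sum_{j=1}^n x_{ij}=b_i,\qquad x_{ij}\ge 0 .$$

For a class of convex objectives that he calls "good", Washburn (1989) gives two finite methods, Manifold suboptimization and the Extended Simplex Method. His experiments suggest that few pivots are needed, but his only guarantee is the number of bases. Any variable with negative reduced cost may enter, so one might hope that some rule for choosing it closes the gap.

We settle this question for the Extended Simplex Method with m=1 and smooth, strictly convex good functions.

1. Every deterministic rule can be forced to make $2^{n-2}$ pivots (Theorem 3). The rule may use unlimited memory and computation, return to earlier bases, and evaluate f and all its derivatives at any preassigned number of points. Washburn's bound is therefore tight to within a factor of four.
2. Every randomized rule that pivots from the current basis, and sees f only locally at the basic solutions visited, can be forced to make $2^{\Omega(\sqrt n)}$ expected pivots (Theorem 4). A rule of this kind achieves $2^{O(\sqrt n)}$ (Theorem 5).

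Both lower bounds rest on Theorem 2, which says that convexity does not restrain the method. Any order on sets that respects inclusion, with any choice of minimal improving successors, is produced by some good function.

On a quadratic objective, Washburn's pivot is the major cycle of Wolfe's (1976) method. De Loera, Haddock, and Rademacher (2020) and Disser and Mosis (2026) show that this method is exponential under particular rules, in the tradition of Klee and Minty (1972). Disser and Mosis (2025) and Bach, Disser, Huiberts, and Mosis (2026) prove exponential bounds for active-set methods under all rules, but their programs are not convex.

Other bounds for all algorithms concern abstract models. The closest is due to Gärtner (1995), whose abstract optimization problems need $2^n-1$ deterministic oracle calls but only $2^{O(\sqrt n)}$ randomized ones. For acyclic unique sink orientations, Schurr and Szabó (2004) prove a nearly quadratic bound. A recent preprint (arXiv:2612.37748) proves a superpolynomial one that allows randomization. These models do not require the instance to come from a convex program. Theorem 3 shows that Gärtner's deterministic worst case does occur in convex programming, and Theorem 4 shows that the square root in his exponent is optimal for local pivot rules. The upper bounds in Theorem 5 adapt arguments of Kalai (1992), Kalai and Kleitman (1992), and Gärtner (1995), and we claim no new idea there.

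Our hard objectives are nonseparable and badly conditioned, and they have exponentially long descriptions. The lower bounds are not claimed for the separable objectives of Washburn's experiments, or for Manifold suboptimization.

## 2. Basic Feasible Solutions and Pivot Rules

From now on m=1 and E(1,j)=1, so allocations and potentials coincide. The feasible set is the nonnegative part of the hyperplane $H=\{y:\sum_j y_j=b\}$. We write X+j and X−j for adding and removing an element of a set.

**Definition:** A function f on $R^n$ is **good** (Washburn (1989)) if

1) f is differentiable and decreasing in each variable;

2) for each vector $\mu>0$ exactly one point $g(\mu)$ satisfies $f'(g(\mu))+\mu=0$; and

3) for each nonempty set C of columns, $\mu>0$, and $\rho>0$, the balance equation $\sum_{j\in C}\mu_jg_j(z\mu)=\rho$ has exactly one solution $z>0$, which is continuous in $\rho$.

We call f **regular** if it is also infinitely differentiable, with positive definite Hessian.

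For regular f, the strictly convex function $f(y)+\sum_j y_j$ has a minimizer by 2), so its sublevel sets are bounded. Hence f has a unique minimizer on every affine subspace of H.

A **basis** is a nonempty set B of columns. Its **basic solution** minimizes f on H subject to $y_j=0$ for $j\notin B$. The basis is **feasible** if this solution is positive on B. The **reduced cost** of $j\notin B$ is $\partial f/\partial y_j-\partial f/\partial y_i$ for any $i\in B$, and j is **eligible** if this is negative.

**Definition:** A **pivot** from a feasible basis B on an eligible column j raises $y_j$ from 0. The allocations in B are adjusted continuously so as to minimize f on H, given $y_j$. A column whose allocation reaches 0 is deleted from B, and the increase continues. When the reduced cost of j reaches 0, or B becomes empty, j joins B and the pivot ends.

This is the path determined by Washburn's conditions KT3–KT6 as the entering variable grows. His Algorithm A follows it by rescaling multipliers one tree at a time, a shortcut that is exact for separable f. Good functions need not be separable, so we take the path itself as the definition and charge nothing for following it.

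The objective changes along the path at a rate equal to the reduced cost. Together with convexity, this gives two facts.

F1) A pivot from B on j ends at a strictly better feasible basis contained in B+j.

F2) If $B\subseteq U$ and no column of U is eligible, then B is optimal among the feasible solutions supported in U.

The **germ** of f at a point is its behavior in arbitrarily small neighborhoods of the point. It includes the value and all derivatives there.

**Definition:** A **local rule** chooses an eligible column at the current basis. It may use n, b, the history of bases and entering columns, and the germs of f at all basic solutions visited. A **probing rule** may also pivot from any basis already visited. Before each pivot it may ask for the germ of f at up to Q points of $R^n$, chosen adaptively. Here Q is any number fixed in advance, and it may depend on n. Neither kind of rule has a limit on computation.

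Washburn's largest-ratio rule is local, as are the least-index, steepest-edge, and least-entered rules. A probing rule can look ahead by making trial pivots, which we count as pivots.

## 3. A Family of Good Functions

Let $N\ge1$, $n=N+2$, and $b=3N+5$. We describe a point of H by its first n−1 coordinates $w=(x,s)$, where $x\in R^N$ and $s=y_{N+1}$. For any $y\in R^n$, let $t(y)=(\sum_jy_j-b)/n$, and let $w(y)$ describe the point $y-t(y)\mathbf 1$ of H. A function F(w) then defines an objective

$$f(y)=\exp\big(F(w(y))-t(y)\big).\tag{1}$$

On H we have $F=\ln f$. While column n is basic, the reduced cost of column j has the sign of $\partial F/\partial w_j$.

Differentiating (1) gives $f'=-f\,p(\nabla F)$, where

$$p_j(\gamma)=\frac{1+\sum_i\gamma_i}{n}-\gamma_j\qquad(1\le j\le n,\ \gamma_n=0).$$

The map p is an affine bijection from $R^{n-1}$ onto the vectors with sum 1. The set $\Gamma=\{\gamma:p(\gamma)>0\}$ is open and convex, and it contains 0.

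On H, define

$$q_0(w)=\ln\Big(\frac1{en}\sum_{j=1}^n e^{-y_j}\Big).$$

The choice $F=q_0$ makes f Washburn's Search Theory objective with equal values. The function $q_0$ has positive definite Hessian, its gradient maps onto $\Gamma$, and $q_0\le-1$ at feasible points. The set $\Omega=\{q_0\le2\}$ is compact. We will modify $q_0$ inside $\Omega$.

We use the standard smoothed maximum. Fix a smooth, even, convex function $\chi$ with $\chi(v)=|v|$ for $|v|\ge1$, and put

$$\alpha\vee_\delta\beta=\tfrac12\big(\alpha+\beta+\delta\chi((\alpha-\beta)/\delta)\big).$$

This lies between $\max(\alpha,\beta)$ and $\max(\alpha,\beta)+\delta/2$, and it equals the maximum when $|\alpha-\beta|\ge\delta$. It is convex, and its two partial derivatives are nonnegative with sum 1.

**Definition:** A **stack** is a finite list $q_0,q_1,q_2,\ldots$ of smooth functions with positive definite Hessians, called **pieces**, with positive weights $\varepsilon_0=1,\varepsilon_1,\varepsilon_2,\ldots$. For $a\ge1$ we require

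$$\varepsilon_a\big(1+\max_\Omega|q_a|\big)\le\varepsilon_{a-1}/2\qquad\text{and}\qquad\varepsilon_a\nabla q_a\in\Gamma\ \text{ on }\Omega.\tag{2}$$

Let $F_0=q_0$. Let $F_a=F_{a-1}\vee_{\varepsilon_a/2}\,\varepsilon_aq_a$ on $\Omega$, and $F_a=q_0$ elsewhere. The last of these functions is F, and the **objective of the stack** is given by (1).

Any piece can be appended to a stack, since (2) holds for all small enough weights. Building a convex function from rescaled pieces in a prescribed order is an old idea, found for example in Afriat (1967).

**Theorem 1:** For any stack:

a) If $q_c(w)\ge1$ for some $c\le a$, then $F=F_a$ near w.

b) If $q_a(w)\ge1$ and $q_c(w)\le-1$ for all $c<a$, then $F=\varepsilon_aq_a$ near w.

c) The objective of the stack is regular.

**Proof of part a):** Outside $\Omega$ all the functions agree. If $w\in\Omega$, then $F_a(w)\ge\varepsilon_c\ge\varepsilon_a$. By (2), every later piece satisfies $\varepsilon_eq_e+\varepsilon_e\le\varepsilon_a/2$ on $\Omega$. Later pieces therefore change nothing where $F_a>\varepsilon_a/2$.

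**Proof of part b):** The case a=0 is part a). Otherwise w is interior to $\Omega$. We have $F_c(w)\le-\varepsilon_c/2$ for all $c<a$. This is true for c=0, and inductively

$$F_c(w)\le\max(-\varepsilon_{c-1}/2,\,-\varepsilon_c)+\varepsilon_c/4\le-\varepsilon_c/2 .$$

Thus $\varepsilon_aq_a-F_{a-1}>\varepsilon_a$ at w, and $F_a=\varepsilon_aq_a$ nearby. Now apply part a).

**Proof of part c):** By part a), every $F_a$ equals $q_0$ near the boundary of $\Omega$, so it is smooth. On $\Omega$, its gradient is a convex combination of the gradients of $F_{a-1}$ and $\varepsilon_aq_a$. Its Hessian is at least the same combination of their Hessians. By induction, F has positive definite Hessian and gradient in $\Gamma$.

It follows that f is decreasing. In the coordinates (w,t), its second derivative in a nonzero direction $(v,\xi)$ is

$$f\cdot\big[v^TF''v+(\nabla F\cdot v-\xi)^2\big]>0 .$$

Given $\mu>0$, define $\gamma\in\Gamma$ by $p(\gamma)=\mu/\sum_j\mu_j$. The equation $f'+\mu=0$ says that $\nabla F(w)=\gamma$ and $f=\sum_j\mu_j$. The strictly convex function $q_0-\gamma\cdot w$ has a stationary point, so it tends to infinity with $|w|$. So does $F-\gamma\cdot w$, which agrees with it outside $\Omega$. Hence the first equation determines w uniquely, and the second then determines t.

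Replacing $\mu$ by $z\mu$ changes only t, so $g(z\mu)=g(\mu)-(\ln z)\mathbf 1$. The balance equation therefore has the unique solution

$$\ln z=\Big[\sum_{j\in C}\mu_jg_j(\mu)-\rho\Big]\Big/\sum_{j\in C}\mu_j ,$$

which is the same formula as in the Search Theory case. QED

## 4. The Extended Simplex Method Can Follow Any Schedule

The letters X and Y will denote subsets of $[N]=\{1,\ldots,N\}$. Let B(X) be the basis $X\cup\{N+1,n\}$, and let $\mathbf 1_X$ be the indicator vector of X.

**Definition:** A **schedule** with at most M ranks consists of

1) distinct **ranks** $r(X)\in\{1,\ldots,M\}$ for all $X\subseteq[N]$, with $r(X)<r(Y)$ whenever $X\subsetneq Y$; and

2) for each X and $j\in[N]\setminus X$, a **successor** $\pi(X,j)$, which is minimal under inclusion among the subsets of X+j of rank greater than r(X).

A successor always contains j. Let $D(X,j)=X\setminus\pi(X,j)$ be the set of columns that are to leave.

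Example: Let $r(X)=1+\sum_{i\in X}2^{i-1}$. Then D(X,j) consists of the members of X smaller than j, and the least-index rule counts in binary.

We now turn a schedule into a stack. The first piece after $q_0$ is

$$q_1(x,s)=\frac{\|x+\mathbf 1\|^2}{4N}+(s-3)^2-3 .$$

On the box $W=[0,1]^N\times[2,3]$, all of whose points are feasible, $q_1\le-1$. On the other hand,

$$q_1\ge1\ \text{ at every feasible point with } s=0\text{ or }y_n=0.\tag{3}$$

This is clear if s=0. If $y_n=0$, then either $s\ge5$ or $\sum_i x_i\ge3N$, and in the second case $\|x+\mathbf 1\|^2\ge16N$.

Fix a smooth convex function $\psi$ that vanishes on $(-\infty,0]$, with $\psi'$ strictly increasing on $(0,\infty)$ and $\psi'(1)=2$. For each X, choose a number $\sigma_X\in[2,3]$ and put

$$\theta_X=16^{\,r(X)-M-1},\qquad\theta_{X,i}=(1+i/N)\,\theta_X ,$$

$$P_X=\|x-\mathbf 1_X\|^2+(s-\sigma_X)^2+\sum_{j\in[N]\setminus X}\ \sum_{i\in D(X,j)}\psi\Big(x_i+\frac{3x_j}{\theta_{X,i}}-2\Big),$$

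$$q_X=3-\frac1{\theta_X}\sum_{j\in[N]\setminus X}x_j+\eta P_X .\tag{4}$$

Here $\eta>0$ depends only on N and M. It is chosen so that, for every possible $P_X$, the function $\eta P_X$ and its first partial derivatives are at most 1 in absolute value on W. Consequently, on W,

$$q_X\ge1\ \text{ if }\sum_{j\notin X}x_j\le2\theta_X,\qquad q_X\le-1\ \text{ if }\sum_{j\notin X}x_j\ge5\theta_X,\tag{5}$$

and $\partial q_X/\partial x_j<0$ for all $j\notin X$.

**Definition:** A stack **represents** the schedule if it lists $q_0$, $q_1$, and then all the $q_X$ in order of rank. Extra pieces may be inserted after $q_1$, provided each is at most −1 on $[0,1]^N\times\{\sigma_X\}$ for every X listed after it.

**Theorem 2:** Let f be the objective of a stack that represents a schedule.

a) Every B(X) is feasible, and every $j\in[N]\setminus X$ is eligible there. In particular, B([N]) is the optimal basis.

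b) At the basis {n}, only column N+1 is eligible, and the pivot leads to $B(\emptyset)$.

c) The pivot from B(X) on j leads to $B(\pi(X,j))$.

d) Given N and M, one can choose a stack for each schedule so that the germ of f at the basic solution of {n} is always the same, and the germ at the basic solution of B(X) depends only on X and r(X).

**Proof of part a):** Let $\varepsilon_X$ be the weight of $q_X$, and let $w_X=(\mathbf 1_X,\sigma_X)$. A set Y of smaller rank does not contain X, so $q_Y(w_X)\le-1$ by (5). The other earlier pieces are also at most −1 there, while $q_X(w_X)=3$. By Theorem 1b), $F=\varepsilon_Xq_X$ near $w_X$.

The $\psi$ terms vanish near $w_X$. The partial derivatives of F at $w_X$ are therefore zero for s and for $i\in X$, and negative for $j\notin X$. This proves part a), with $w_X$ as the basic solution. Note that $F(w_X)=3\varepsilon_X$ is less than $\varepsilon_1$ and decreases with the rank.

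**Proof of part b):** Near w=0 we have $F=\varepsilon_1q_1$, whose partial derivatives at 0 are positive in x and negative in s. The pivot follows the s-axis to the minimum of F on that line, which is $w_\emptyset$.

**Proof of part c):** Write D for D(X,j), and $\Delta$ for the value of $x_j$. We first describe a path for $0\le\Delta\le\max_{i\in D}\theta_{X,i}$, and then verify that the pivot follows it. If D is empty, this path is the single point $w_X$.

Keep $s=\sigma_X$, keep $x_i=1$ on $X\setminus D$, and keep $x_i=0$ outside X+j. For $i\in D$ and $\Delta\le\theta_{X,i}$, let $x_i$ solve

$$2(x_i-1)+\psi'\big(x_i+3\Delta/\theta_{X,i}-2\big)=0,\tag{6}$$

and let $x_i=0$ afterwards. The left side of (6) is strictly increasing in $x_i$. Evaluating it at 0 and 1 shows that the root lies in (0,1] for $\Delta<\theta_{X,i}$ and reaches 0 at $\Delta=\theta_{X,i}$. The root equals 1 for $\Delta\le\theta_X/3$.

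The path lies in W and has $\Delta\le2\theta_X$, so $q_X\ge1$ on it. Let Y have smaller rank than X. Then Y contains neither X nor $\pi(X,j)$. For $\Delta\le\theta_X/3$, all coordinates in X equal 1. For larger $\Delta$, all coordinates in $\pi(X,j)$ are at least $\theta_X/3$. In both cases

$$\sum_{i\notin Y}x_i\ge\theta_X/3\ge5\theta_Y ,$$

so $q_Y\le-1$. The remaining earlier pieces are also at most −1. By Theorem 1b), $F=\varepsilon_Xq_X$ near every point of the path.

The $\psi$ terms belonging to columns other than j vanish near the path. By (6), F is stationary in s and in each $x_i$, $i\in X$, that has not yet reached 0. By strict convexity, these are the adjusted allocations that define the pivot. The reduced cost of j is negative throughout. Thus the pivot follows this path and deletes exactly the columns of D along it.

It remains to show that no other column leaves later. For $\Delta>0$ the pivot has $F<F(w_X)<\varepsilon_1$. Since $F\ge\varepsilon_1q_1$ on $\Omega$, (3) shows that columns N+1 and n stay basic. If another column left, x would be supported in a proper subset Y of $\pi(X,j)$. Minimality of the successor gives $r(Y)\le r(X)$. At that point we would have $F\ge F(w_Y)\ge F(w_X)$, a contradiction. The pivot therefore ends at $B(\pi(X,j))$.

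**Proof of part d):** Take all $\sigma_X=2$, with no extra pieces. For given N and M, only finitely many pieces can occur. So for one sufficiently small $\kappa>0$, the weights $\varepsilon_1=\kappa$ and $\varepsilon_X=\kappa^{1+r(X)}$ satisfy (2) for every schedule. The successors enter (4) only through the $\psi$ terms, which vanish near $w_X$. QED

All the pivots just described are nondegenerate: the step is positive, and the leaving columns leave at distinct moments.

## 5. Deterministic Rules

The following proof builds the objective while the rule runs, as with the resisting oracles of Nemirovski and Yudin (1983).

**Theorem 3:** Let $n\ge3$. For every deterministic probing rule there is a regular objective on which the Extended Simplex Method, started from {n}, needs at least $2^{n-2}$ pivots to reach the optimal basis.

**Proof:** Let $M=2^N$. We maintain a stack, initially $q_0,q_1$, and an interval I of positive length, initially [2,3].

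To *list* a set X means the following. Give X the next rank and choose $\sigma_X\in I$. For each $j\notin X$, let $\pi(X,j)$ be a minimal subset of X+j that has no rank yet. Then append $q_X$ to the stack. We list a set only after all its proper subsets. Hence X+j has no rank yet, and the successors exist.

We respond to the rule as follows.

*A pivot from {n}* leads to $B(\emptyset)$. List $\emptyset$ if it is not yet listed.

*A pivot from B(X) on j* leads to $B(\pi(X,j))$. List $\pi(X,j)$ if it is not yet listed. Its proper subsets are already listed, by minimality.

*A probe at y*, with $w(y)=(x^*,s^*)$, is handled by choosing $\sigma\ne s^*$ in the interior of I and appending the piece

$$q(x,s)=-3+\frac{\|x\|^2}N+\frac{4(s-\sigma)^2}{(s^*-\sigma)^2}.$$

This piece is at least 1 at $w(y)$. It is at most −1 when $x\in[0,1]^N$ and $|s-\sigma|\le|s^*-\sigma|/2$. Intersect I with this range of s.

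After any piece has been appended, we report the requested germ from the objective of the current stack. At each point reported on, including the starting point, some piece already in the stack is at least 1. By Theorem 1a), later pieces do not change the answer.

At any time we can list the remaining sets in order of size. This gives a schedule and a stack that represents it. By Theorems 1 and 2, its objective is regular, and every germ and pivot reported so far is correct for it.

Complete the stack in this way after $2^N-1$ pivots. Each pivot has listed at most one set, so some set was still unlisted. The set [N] can only be listed last. Thus B([N]) has not been reached. QED

## 6. Randomized Rules

Against a randomized rule, the objective must be fixed before the rule runs. We choose a schedule at random and average, following Yao (1977). Forcing a subproblem to be solved twice is the plan of many pivoting bounds, such as that of Matoušek and Szabó (2006) for the random-edge rule. Here it must work against every local rule.

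The schedule will be a binary counter. A digit is set when the basis contains one of that digit's secret "keys". Keys for high digits are rarer than keys for low digits, so a rule that adds columns blindly usually completes a low key first. The resulting pivot shrinks the basis and discards the progress made toward the high keys.

**Theorem 4:** Let $n\ge15$ and $L=\lfloor\sqrt{(n-2)/13}\rfloor$. For every randomized local rule there is a regular objective on which the Extended Simplex Method, started from {n}, makes at least $(3/2)^L$ pivots in expectation.

**Proof:** Put

$$d=L^2,\qquad c_h=13^h\binom dL\quad(0\le h\le L).$$

Since $N\ge13d$, we have $c_L\le\binom NL$.

*The keys.* Take a complete binary tree of height L, with leaves at height 0, numbered $0,\ldots,2^L-1$ from left to right. At each node u of height $h\ge1$, declare each L-element subset of [N] to be a **key of u** with probability $3/c_h$. All these choices are independent.

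The **route** of a set X starts at the root. At each node it turns right if X contains a key of that node, and left otherwise. Let $\tau(X)$ be the leaf reached. If $X\subseteq Y$, then Y turns right at any node where the two routes separate. Hence $\tau(X)\le\tau(Y)$.

*The schedule.* Order all pairs $(\ell,X)$, with $-1\le\ell<2^L$, first by $\ell$, then by |X|, and then lexicographically. Let r(X) be the position of $(-1,X)$ if $|X|<d$, and the position of $(\tau(X),X)$ otherwise. These ranks increase under inclusion, and $M=(2^L+1)2^N$. For S=X+j, define the successor in two cases.

i) Suppose $|X|\ge d$ and $\tau(S)>\tau(X)$. Let u be the node where the two routes separate. The successor is the lexicographically first d-element subset of S whose route passes through the right child of u.

ii) Otherwise, the successor is the subset of S with the least rank exceeding r(X).

A subset as in i) exists. Take one key contained in S for each right turn of S down to and including u. These keys have at most $L^2=d$ elements altogether. Pad their union to size d within S. The resulting set turns right at those nodes, and it turns left wherever S does along the way.

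The successor in i) has rank greater than r(X). It is minimal because all sets of size less than d precede X. The successor in ii) is clearly minimal. So we have a schedule.

Two properties will be needed for $|X|\ge d$. First, a pivot changes the leaf only in case i), and then the new set has size d. Second:

(∗) The set $\pi(X,j)$ depends only on X, j, and which subsets of X+j are keys of nodes on the route of X.

In case i), this holds because only u and its ancestors are consulted. In case ii), every candidate has the same leaf as X. The nodes on the route of X decide which subsets have that leaf, and the order among such subsets is fixed.

*The run.* Use the objectives of Theorem 2d), and fix the rule's own random choices. The rule's decisions then depend only on the sets visited and their ranks. The run up to the first set $X_0$ of size d does not depend on the keys. Let $X_0,X_1,\ldots,[N]$ be the sets visited from then on, all of size at least d. Let $S_i$ be $X_i$ together with its entering column.

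We claim that each leaf $\ell$ occurs among the $\tau(X_i)$ with probability at least $(3/4)^L$.

Let $u_L,\ldots,u_0=\ell$ be the path from the root to $\ell$, indexed by height. Call $h\ge1$ a **left height** or a **right height** according to the turn this path makes at $u_h$. Define a **reduced instance** by erasing all keys of $u_h$ for every left height h. In the reduced instance, $\tau\le\ell$ for every set. Leaves never decrease during a run, so once a visited route passes through $u_h$, all later ones do.

In the run on the reduced instance, let $i_h$ be the first index for which the route of $X_i$ passes through $u_h$, if there is one. Then $i_L=0$ and $|X_{i_h}|=d$. Let $\mathcal E_h$ be the family of L-element sets contained in $X_{i_h}$ or in some $S_i$ with $i_h\le i<i_{h-1}$. Let $G_h$ be the event that $i_{h-1}$ exists and $|\mathcal E_h|\le c_h$.

At a left height, $i_{h-1}=i_h$ and $|\mathcal E_h|=c_0$. So $G_h$ holds whenever $i_h$ exists.

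*Right heights.* Let h be a right height. Fix all keys of the reduced instance except those of $u_h$. By (∗), this determines whether $i_h$ exists, the run up to the set $X_{i_h}$, and the events $G_L,\ldots,G_{h+1}$. Suppose those events hold.

Consider the auxiliary run in which $u_h$ has no keys either. Count the distinct L-element sets contained in $X_{i_h},S_{i_h},S_{i_h+1},\ldots$ as this run proceeds. The count starts at $c_0<c_h/2$ and ends at $\binom NL\ge c_h$. Since $|X_i|\ge d\ge2L-1$, the set $S_i$ adds at most

$$\binom{|X_i|}{L-1}\le\binom{|X_i|}L$$

new sets. All L-element subsets of $X_i$ have been counted already, so the count at most doubles in a step. At some step it therefore lies between $c_h/2$ and $c_h$.

The sets counted by that step do not depend on the keys of $u_h$. With probability at least $1-e^{-3/2}>3/4$, one of them is such a key. If a key lies in $X_{i_h}$, then $i_{h-1}=i_h$. Otherwise, by (∗), the reduced run agrees with the auxiliary run up to the first $S_i$ that contains a key of $u_h$. The route of $X_i$ turns left at $u_h$. Since $\tau(X_i)\le\tau(S_i)\le\ell$, the route of $S_i$ also passes through $u_h$, and it turns right there. Case i) then gives $i_{h-1}=i+1$.

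In both cases $G_h$ holds. Hence

$$\Pr(G_h\mid G_L,\ldots,G_{h+1})\ge3/4 .$$

*Left heights.* Now fix a reduced instance for which all the $G_h$ hold, and restore the erased keys. They are independent of the reduced instance. For a left height h, consider the L-element sets contained in $X_{i_h}$ or in some $S_i$ with $i_h\le i<i_0$. Their number is at most

$$c_0+c_1+\cdots+c_{h-1}<c_h/12 .$$

With probability at least 3/4, none of them is a key of $u_h$. These events are independent for different left heights.

Suppose they all occur. The reduced route of $X_i$ meets $u_h$ only when $i\ge i_h$. For such $i\le i_0$, the set $X_i$ contains no restored key of $u_h$, and for $i<i_0$ neither does $S_i$. By induction and (∗), the true run has the same sets and leaves as the reduced run through index $i_0$. It therefore visits $\ell$.

Each of the L heights has contributed a factor of at least 3/4, which proves the claim.

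Summing over leaves, the expected number of distinct leaves visited is at least $2^L(3/4)^L=(3/2)^L$. Each is reached by a different pivot. The bound remains true after averaging over the rule's random choices. So at least one of the finitely many schedules gives an objective as stated. QED

## 7. Upper Bounds and Comparisons

The next theorem uses only F1) and F2). Part a) adapts the sampling argument of Kalai (1992) and Gärtner (1995), arranged so that the rule never returns to an earlier basis. Part b) is a version of the argument of Kalai and Kleitman (1992).

**Theorem 5:** For m=1, every regular objective, and every feasible starting basis:

a) Algorithm R below is a randomized local rule that makes $2^{O(\sqrt n)}$ expected pivots.

b) Some sequence of $n^{O(\log n)}$ pivots reaches the optimal basis.

Algorithm R(A,U) is called with sets of columns $A\subseteq U$, when the current basis B satisfies $U\setminus A\subseteq B\subseteq U$. It seeks the best basis within U. The call, together with any calls nested in it, is **interrupted** after any pivot that deletes a column of $U\setminus A$. The outermost call has A=U={1,…,n} and is never interrupted.

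R1) If no column of U is eligible, stop. Otherwise draw i uniformly from $\{1,\ldots,\lceil|A|/2\rceil\}$, and let $J=\emptyset$.

R2) Repeat the following until |J|=i. If some column of $A\setminus J$ is nonbasic, add the first such column to J. Otherwise call R(J,U), and stop if that call ends without interruption.

R3) Let j be the last column added to J. Call R(A−j,U−j). If j is then eligible, pivot on it. Go to R1.

**Proof of part a):** Let $\phi(U)$ be the least objective value of a feasible solution supported in U, with $\phi(\emptyset)=\infty$. Call $j\in A$ **loose** if $\phi(U-j)$ is at most the current value. A column of A that is not loose belongs to the current basis and to every later basis within U.

Let T(k,l) be the largest expected number of pivots in a call with $|A|\le k$ and at most l loose columns. Put T(k)=T(k,k). If no column is loose, then B=U, so T(k,0)=0.

Consider one round R1–R3 of a call with $k/2<|A|\le k$, and let $\nu=\lceil|A|/2\rceil\ge k/4$. Step R2 makes at most k calls, each with $|J|\le k/2$. In R3 the column j is nonbasic, hence loose. Every column that is loose for the nested call is also loose for the present one. So the nested call costs at most T(k,l−1).

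Fix the random choices of the calls in R2. If i were $\nu$, that step would collect columns $j_1,\ldots,j_{\nu'}$, where $\nu'<\nu$ only if the call ends first. All of them are loose at the start of the round. For $i>\nu'$ the call ends in R2, and for $i\le\nu'$ step R3 uses $j_i$.

Sort these columns by decreasing $\phi(U-j)$, and suppose $j_i$ is the v-th. After R3, either the call ends or the objective is below $\phi(U-j_i)$. In the second case, at least v columns have ceased to be loose. With $c=1+kT(\lfloor k/2\rfloor)$, we obtain

$$T(k,l)\le c+T(k,l-1)+\frac4k\sum_{v<l}T(k,v).\tag{7}$$

Calls with $|A|\le k/2$ cost at most c, so (7) covers them too.

Let $\beta=5/\sqrt k$, so that $4(1+\beta)/k\le\beta^2$. We show by induction that $T(k,l)\le cl(1+\beta)^l$. The right side of (7) is at most

$$c+c(l-1)(1+\beta)^{l-1}\Big(1+\frac{4(1+\beta)}{k\beta}\Big)\le cl(1+\beta)^l .$$

Thus $T(k)\le ke^{5\sqrt k}\big(1+kT(\lfloor k/2\rfloor)\big)$. Since T(0)=0, iteration gives $T(n)=2^{O(\sqrt n)}$.

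**Proof of part b):** Let V(k) be the least number of pivots within U that always suffices to reach the best basis in U or an interruption, when $|A|\le k$. Run one round of Algorithm R, with shortest such sequences in place of the nested calls. If $\nu'<\nu$, choose $i=\nu$, and the call ends in R2. Otherwise choose i to minimize $\phi(U-j_i)$.

If the call has not ended after this round, the set A′ of loose columns has at most k/2 members. A shortest sequence for (A′,U) finishes the task, since the columns of $A\setminus A'$ can no longer leave. Hence

$$V(k)\le V(k-1)+1+(k+1)V(\lfloor k/2\rfloor).$$

With V(0)=0, this gives $V(k)\le k\big(1+(k+1)V(\lfloor k/2\rfloor)\big)$, and so $V(n)=n^{O(\log n)}$. QED

The table collects the results for the Extended Simplex Method with one resource and regular objectives.

| Class of rule | Worst-case pivots for the best rule in the class |
|---|---|
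| Deterministic, local or probing | between $2^{n-2}$ and $2^n-2$ |
| Randomized, local | $2^{\Theta(\sqrt n)}$ in expectation |
| Complete knowledge of f | at most $n^{O(\log n)}$ |

The last line shows that some restriction on the rule's information is necessary in Theorems 3 and 4. Every regular objective admits a quasi-polynomial pivot sequence, but none of the rules considered in those theorems can be sure of finding one. The first two lines show that, among local rules, a subexponential guarantee requires randomization. We do not know whether Theorem 4 remains true for randomized probing rules.

## References

1. Afriat, S. 1967. The construction of utility functions from expenditure data. *International Economic Review* **8**, 67-77.
2. Bach, E., Y. Disser, S. Huiberts, and N. Mosis. 2026. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648. Preliminary version in *Proc. SODA 2026*.
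3. De Loera, J., J. Haddock, and L. Rademacher. 2020. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Computing* **49**, 138-169.
4. Disser, Y., and N. Mosis. 2025. An unconditional lower bound for the active-set method on the hypercube. *Proc. IPCO 2025*.
5. Disser, Y., and N. Mosis. 2026. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.
6. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. 2026. Preprint, arXiv:2612.37748.
7. Gärtner, B. 1995. A subexponential algorithm for abstract optimization problems. *SIAM J. Computing* **24**, 1018-1035.
8. Kalai, G. 1992. A subexponential randomized simplex algorithm. *Proc. 24th STOC*, 475-482.
9. Kalai, G., and D. Kleitman. 1992. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.* **26**, 315-316.
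10. Klee, V., and G. Minty. 1972. How good is the simplex algorithm? *Inequalities III*, Academic Press, 159-175.
11. Matoušek, J., and T. Szabó. 2006. Random edge can be exponential on abstract cubes. *Advances in Mathematics* **204**, 262-277.
12. Nemirovski, A., and D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization.* Wiley.
13. Schurr, I., and T. Szabó. 2004. Finding the sink takes some time. *Discrete and Computational Geometry* **31**, 627-642.
14. Washburn, A. 1989. Finite methods for a nonlinear allocation problem. Naval Postgraduate School report NPS55-89-003.
15. Washburn, A. 1995. Finite method for a nonlinear allocation problem. *J. Optimization Theory and Applications* **85**, 705-726.
16. Wolfe, P. 1976. Finding the nearest point in a polytope. *Mathematical Programming* **11**, 128-149.
17. Yao, A. 1977. Probabilistic computations: toward a unified measure of complexity. *Proc. 18th FOCS*, 222-227.
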